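# A short proof that irreducible Markoff chains and their block-independent approximations have the same limiting rate-distortion function

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is proved, using only the strong Markoff property and a counting argument, that for a finite irreducible Markoff chain and a finite-valued distortion measure with $d(x,x)=0$, the rate-distortion function of the chain is within $C/T$ of the normalized rate-distortion function of its approximation by independent blocks of length $T$. The constant $C$ depends on the transition matrix alone. This gives Agarwal's theorem that the two functions agree in the limit, whatever the initial distribution.

## 1. Introduction

A source with memory can be approximated by drawing its first $T$ letters again and again, independently. For a stationary, ergodic source on a finite set, the rate-distortion function of this approximation, taken per letter, tends to that of the source as $T\to\infty$ [3, Section 9.8]. Agarwal [1] proved that the same is true of a finite irreducible, aperiodic Markoff chain started from any distribution, and that all starting distributions give the same limit. That proof reduces the problem to the stationary case. It uses the coding theorems for i.i.d. and for stationary, ergodic sources [2, 3], convergence of the chain to equilibrium, a continuity estimate in the source distribution [4], and convexity in the distortion level. A separate argument, or the theory in [5], shows that the rate-distortion function of the chain itself is unaffected by the initial distribution.

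In this paper, the whole theorem, including its stationary case, will be proved without these tools. If one waits for the right starting letter before reading each block, a single path of the chain yields the block-independent approximation exactly. The two sources then differ by a bounded number of insertions and deletions per block, on average. Making the same insertions and deletions in a codeword does not increase the distortion, and describing them takes a bounded number of bits per block. The argument also gives a rate of convergence, and it covers periodic chains and distortion level zero.

The ingredients have precedents. Cutting a chain at hitting times is the regeneration method of Doeblin [6]. The closest construction is that of Agarwal, Mitter and Sahai [7, Section 6], who find independent blocks inside a stationary $\psi$-mixing source by leaving gaps of fixed length and discarding some of the blocks. Comparing processes through insertions and deletions is the idea behind Feldman's $\bar f$-distance [8], and the counting below resembles the usual proof that entropy is continuous in that distance. For a chain started in its stationary distribution, an error bound of order $1/T$ already follows from Wyner and Ziv [9]; see [10] for a recent use of it.

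## 2. Notation and definitions

The source and its reproduction take values in the same finite set $\mathbb X$, which has $q$ elements. The distortion measure $d:\mathbb X\times\mathbb X\to[0,\infty)$ satisfies $d(x,x)=0$ for all $x$, and its largest value is $D_{\max}$. The matrix $P=(p_{xx'})$ is an irreducible transition matrix on $\mathbb X$. These are the standing assumptions. Logarithms are to base 2.

A word is a finite, possibly empty, string of letters from $\mathbb X$. The length of a word $u$ is $|u|$, and $uv$ is the concatenation of $u$ and $v$. For words $x,y$ of equal length and a nonempty set $\mathbb B$ of words of that length, put
$$
d(x,y)\triangleq\sum_j d(x(j),y(j)),\qquad d(x,\mathbb B)\triangleq\min_{y\in\mathbb B}d(x,y).
$$

The following definitions are those of [1]. The chain $X_1,X_2,\ldots$ with transition matrix $P$ and $X_1\sim\pi'$ is written $X_{[\pi',P]}$, and $X^N$ is the word $X_1\cdots X_N$. Its rate-distortion function $R^E_{X_{[\pi',P]}}(D)$ is the infimum of the rates $R$ for which there are maps
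$$
e^N:\mathbb X^N\to\{1,\ldots,2^{\lfloor NR\rfloor}\},\qquad f^N:\{1,\ldots,2^{\lfloor NR\rfloor}\}\to\mathbb X^N
$$
such that
$$
\limsup_{N\to\infty}\frac1N E\,d\big(X^N,f^N(e^N(X^N))\big)\le D .
$$

The block-independent approximation $X^T_{[\pi'',P]}$ is an i.i.d. sequence $S_1,S_2,\ldots$ of words of length $T$, with
$$
\Pr(S_i=s)=\pi''(s(1))\prod_{j=1}^{T-1}p_{s(j)s(j+1)}. \tag{1}
$$
Write $S^n$ for the word $S_1\cdots S_n$, which has length $nT$. The function $R^E_{X^T_{[\pi'',P]}}(\cdot)$ is defined as above with $\mathbb X^T$ as the alphabet, so that rate and distortion are counted per block. Its normalized form is $\frac1T R^E_{X^T_{[\pi'',P]}}(TD)$.

### 2.1. Discussion

Both definitions can be expressed through codebooks. Fix $T$, and let $Z_n$ be $X^{nT}$ or $S^n$. Then $R^E_{X_{[\pi',P]}}(D)$, respectively $\frac1T R^E_{X^T_{[\pi'',P]}}(TD)$, equals
$$
\inf\left\{\limsup_{n\to\infty}\frac{\log|\mathbb B_n|}{nT}\ :\ \emptyset\ne\mathbb B_n\subseteq\mathbb X^{nT},\ \ \limsup_{n\to\infty}\frac{E\,d(Z_n,\mathbb B_n)}{nT}\le D\right\}. \tag{2}
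$$
Indeed, the range of a decoder is a codebook, and a codebook gives a code by sending the index of a codeword of least distortion. For the chain, lengths $N$ not divisible by $T$ are handled by taking $n=\lceil N/T\rceil$ and truncating the codewords. This increases neither their number nor the total distortion, and $nT/N\to1$.

## 3. The theorems

**Theorem 1.** *Let $P$ be irreducible on the finite set $\mathbb X$, and let $d(x,x)=0$ for all $x$. There is a constant $C$, depending only on $P$, such that for all distributions $\pi',\pi''$ on $\mathbb X$, all $T\ge1$ and all $D\ge0$,*
$$
\left|R^E_{X_{[\pi',P]}}(D)-\frac1T R^E_{X^T_{[\pi'',P]}}(TD)\right|\le\frac CT .
$$

The proof is in Section 5. The next statement contains Theorems 1, 2 and 3 of [1], where it is also assumed that $P$ is aperiodic, that $D>0$, and that $d(x,y)>0$ for $x\neq y$.

**Theorem 2.** *Under the same assumptions, let $\pi$ be the stationary distribution of $P$. For every distribution $\pi'$ and every $D\ge0$, the limits below exist and*
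$$
R^E_{X_{[\pi',P]}}(D)=R^E_{X_{[\pi,P]}}(D)=\lim_{T\to\infty}\frac1T R^E_{X^T_{[\pi,P]}}(TD)=\lim_{T\to\infty}\frac1T R^E_{X^T_{[\pi',P]}}(TD).
$$

*Proof.* Let $T\to\infty$ in Theorem 1, choosing each of the two initial distributions there to be either $\pi$ or $\pi'$. ∎

## 4. Further notation

Fix $\pi'$, $\pi''$ and $T$. Run the chain $X_{[\pi',P]}$ and, independently of it, draw i.i.d. letters $A_1,A_2,\ldots$ with distribution $\pi''$. Wait until the chain shows $A_1$, and read a block of $T$ letters beginning there. Then wait until it shows $A_2$, read another block, and so on.

Formally, put $t_1=1$ and
$$
\sigma_i\triangleq\min\{t\ge t_i: X_t=A_i\},\qquad t_{i+1}\triangleq\sigma_i+T .
$$
The $i$th gap, which may be empty, and the $i$th block are
$$
U_i\triangleq X_{t_i}\cdots X_{\sigma_i-1},\qquad S_i\triangleq X_{\sigma_i}\cdots X_{\sigma_i+T-1}.
$$
The path of the chain is thus $U_1S_1U_2S_2\cdots$. Let $G_n\triangleq|U_1|+\cdots+|U_n|$.

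## 5. Proof of Theorem 1

The only probabilistic input is the following lemma. It says that the blocks just defined form the approximation $X^T_{[\pi'',P]}$, and that the gaps are short.

**Lemma 1.** *The times $\sigma_i$ are almost surely finite, and $S_1,S_2,\ldots$ are i.i.d. with distribution (1). There is a positive integer $k$, depending only on $P$, such that $\Pr(G_n>kn)\le(2/3)^n$ for all $n$.*

*Proof.* Start the chain at $a$, and let $\tau_b$ be the number of letters before the first $b$. By irreducibility, there is $\alpha>0$ such that $\Pr_a(\tau_b<q)\ge\alpha$ for all $a,b$. The Markoff property then gives $\Pr_a(\tau_b\ge jq)\le(1-\alpha)^j$. So $E_a\,3^{\tau_b/k}$ is finite for large $k$, and it tends to 1 as $k\to\infty$ by dominated convergence. Fix $k$ such that
$$
E_a\,3^{\tau_b/k}\le2\qquad\text{for all }a,b\in\mathbb X. \tag{3}
$$

Condition on the sequence $A_1,A_2,\ldots$. This leaves the law of the chain unchanged. The $t_i$ and $\sigma_i$ become stopping times, and they are finite because each $\tau_b$ is.

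By the strong Markoff property at $\sigma_i$, the block $S_i$ is independent of the earlier blocks and is distributed as the first $T$ letters of the chain started at $A_i$. Averaging over the i.i.d. letters $A_i$ shows that the blocks are i.i.d. with distribution (1).

By the strong Markoff property at $t_i$ and (3), the conditional mean of $3^{|U_i|/k}$ given the earlier gaps is at most 2. Hence $E\,3^{G_n/k}\le2^n$, and Markoff's inequality gives $\Pr(G_n>kn)\le 2^n/3^n$. ∎

*Proof of Theorem 1.* There are three steps: turn each source into the other by insertions and deletions, count the ways of doing so, and apply all of them to a codebook.

**Step 1.** Fix $n$. The first $nT+G_n$ letters of the chain can be written in two ways:
$$
U_1S_1\cdots U_nS_n=X^{nT}\,V,\qquad\text{where }|V|=G_n. \tag{4}
$$
Call a tuple of words $w=(u_1,\ldots,u_n,v)$ a *patch* if $|u_1|+\cdots+|u_n|=|v|\le kn$. A patch defines two maps from $\mathbb X^{nT}$ to itself:

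- $\phi_w$ inserts $u_i$ before the $i$th block of length $T$, for each $i$, and then deletes the last $|v|$ letters.
- $\psi_w$ appends $v$, cuts the result into pieces of lengths $|u_1|,T,\ldots,|u_n|,T$, and deletes the odd-numbered pieces.

If $G_n\le kn$, then $W=(U_1,\ldots,U_n,V)$ is a patch, and (4) says that
$$
X^{nT}=\phi_W(S^n),\qquad S^n=\psi_W(X^{nT}). \tag{5}
$$
Inserting the same letter at the same position of two words adds a zero term to their distortion. Deleting the same position from both removes a nonnegative term. So, for every patch $w$ and all $x,y\in\mathbb X^{nT}$,
$$
d(\phi_w(x),\phi_w(y))\le d(x,y),\qquad d(\psi_w(x),\psi_w(y))\le d(x,y). \tag{6}
$$

**Step 2.** Using a new symbol $*$, write a patch as the string $u_1*u_2*\cdots*u_n*v$, and pad it on the right with $*$ to length $(2k+1)n$. This string determines the patch. There are therefore at most $2^{Cn}$ patches, where
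$$
C\triangleq(2k+1)\log(q+1).
$$

**Step 3.** Given a codebook $\mathbb B_n\subseteq\mathbb X^{nT}$, form the deterministic codebook
$$
\mathbb B_n'\triangleq\{\phi_w(y): y\in\mathbb B_n,\ w\text{ a patch}\}.
$$
By (5) and (6), $d(X^{nT},\mathbb B'_n)\le d(S^n,\mathbb B_n)$ whenever $G_n\le kn$. Step 2 and Lemma 1 now give
$$
\frac{\log|\mathbb B_n'|}{nT}\le\frac{\log|\mathbb B_n|}{nT}+\frac CT,
\qquad
\frac{E\,d(X^{nT},\mathbb B_n')}{nT}\le\frac{E\,d(S^n,\mathbb B_n)}{nT}+\Big(\frac23\Big)^nD_{\max}.
$$
Let $n\to\infty$. By (2),
$$
R^E_{X_{[\pi',P]}}(D)\le\frac1T R^E_{X^T_{[\pi'',P]}}(TD)+\frac CT .
$$
The same step, with $\psi_w$ in place of $\phi_w$ and with $X^{nT}$ and $S^n$ exchanged, gives
$$
\frac1T R^E_{X^T_{[\pi'',P]}}(TD)\le R^E_{X_{[\pi',P]}}(D)+\frac CT .\qquad ∎
$$

## 6. A faster rate, or reducible chains?

Neither is possible in general. Take the chain of independent fair bits with Hamming distortion, and let $0\le D<1/2$. Its rate-distortion function is $R(D)=1-h(D)>0$, where $h$ is the binary entropy function [2].

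If $\pi''$ is a point mass, the first letter of every block is known, and only the other $T-1$ letters need coding. Hence
$$
\frac1T R^E_{X^T_{[\pi'',P]}}(TD)\le R(D)-\frac{R(D)}T,
$$
so the order $1/T$ in Theorem 1 is the best possible.

Now add to this chain an absorbing third state which cannot be reached from the other two. Started in the new state, the chain has rate-distortion function zero. Started from a fair bit, it has rate-distortion function $R(D)$. So irreducibility cannot simply be omitted.

## 7. Recapitulation and research directions

A finite irreducible Markoff chain and its block-independent approximation were built on one probability space in such a way that, with probability tending to one, either can be recovered from the other with $C$ further bits per block. The recovery uses only insertions and deletions. When $d(x,x)=0$, it therefore carries codebooks from one source to the other at the same limiting distortion.

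The Markoff property was used only in Lemma 1. A natural question is which other non-stationary sources contain independent copies of their first $T$ letters, separated by gaps that are short compared with $T$. The $\psi$-mixing sources proposed in [1, Section 6] would be the first case to examine.
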